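# Iterative Reweighted Algorithms for Rank Minimization with Arbitrarily Distributed Rank-One Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for affine rank minimization are known to succeed when the measurements are Gaussian-like or the unknown matrix is incoherent. Rank minimization itself needs neither assumption. We study this gap for measurements $x^TX_0y$ in which $x$ and $y$ are independent, with arbitrary and unknown distributions.

We give a polynomial-time iterative reweighted algorithm that competes with rank minimization on every instance. If $q$ measurements determine a rank-$r$ matrix with condition number $\kappa$, the algorithm recovers it to accuracy $\delta$ from $rq\,\mathrm{polylog}(q\kappa/\delta)$ measurements. The factor $r$ disappears when one of the two vectors is a uniform coordinate vector or satisfies a small-ball condition, while the other remains arbitrary. This settles noiseless multi-task regression, for every feature distribution, up to logarithmic factors. With no identifiability assumption at all, the algorithm predicts new measurements from a number of samples that is nearly linear in the dimensions.

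**Keywords:** Matrix Rank Minimization, Rank-One Measurements, Iterative Algorithms, Distribution-Free Recovery

## 1. Introduction

The *Affine Rank Minimization Problem* (ARMP) is

$$\text{minimize}\quad \operatorname{rank}(X)\qquad\text{subject to}\quad \mathcal A(X)=b, \tag{1}$$

with variable $X\in\mathbb R^{m\times n}$. In many of its applications, each measurement of the unknown matrix $X_0$ has the form

$$b_i=x_i^TX_0y_i, \tag{2}$$

where the $(x_i,y_i)$ are independent copies of a pair $(x,y)$, and $x$ is independent of $y$. When both vectors are coordinate vectors, (2) is matrix completion. When only $y$ is, it is multi-task regression with a shared representation. When they are the features of a user and an item, it is inductive matrix completion. After rescaling, we assume throughout that $\|x\|,\|y\|,\|X_0\|\le1$.

Recovery guarantees for (2) typically require that $x$ and $y$ be sub-Gaussian, or that the features and $X_0$ be incoherent. Features that are rare, heavy-tailed or nearly collinear on part of the population violate these conditions. Problem (1) may nevertheless remain perfectly well posed.

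Mohan and Fazel (2012) introduced the reweighted algorithms IRLS-$p$ and sIRLS-$p$, and observed that they solve instances on which nuclear norm minimization fails. Their recovery theorem covers $p=1$, under the null space condition that governs the nuclear norm. Their experiments suggest a larger question: *Can reweighting solve (1) whenever (1) is well posed, however the measurements are distributed?*

### 1.1 Iteratively Reweighted Measurements for ARMP

The algorithm sIRLS-0 takes gradient steps with the weight matrix $(X^TX+\gamma I)^{-1}$ while it lowers a single resolution parameter $\gamma$. Our algorithm, *Iteratively Reweighted Measurements* (IRM), gives each possible value of $x$ and of $y$ its own resolution.

A measurement receives the weight $s(x)s'(y)$. Each cycle takes one first-order step and doubles all weights. It then lowers the weights of those vectors that carry too much of the covariance, the iterate or the residual. The test involving the iterate uses the IRLS-0 weight matrix. A given vector may be observed only once, so the weights must be learned as functions.

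### 1.2 Contributions

The benchmark for our results is problem (1) itself, with unlimited computation.

**Definition 1.1** *A matrix $X_0$ of rank $r$ is $(q,\kappa)$-identifiable if $\sigma_r(X_0)\ge1/\kappa$ and, with probability at least $1/2$ over $q$ measurements,*

$$\|X-X_0\|_F\le\kappa\,\|\mathcal A(X)-b\|_\infty\quad\text{for all } X \text{ with } \operatorname{rank}X\le r,\ \|X\|\le2 .$$

**Definition 1.2** *The vector $y$ is* regular *if it is uniform on the coordinate vectors, or if $\mathbb E[yy^T1_S]\succeq\frac1{10}\mathbb E[yy^T]$ for every event $S$ of probability at least $0.9$. We set $\vartheta=1$ if $y$ is regular, and $\vartheta=r$ otherwise.*

We prove the following.

- IRM recovers every $(q,\kappa)$-identifiable matrix to accuracy $\delta$ from $\vartheta q\,\mathrm{polylog}(q\kappa/\delta)$ measurements (Theorem 3.10). Nothing further is assumed about $x$, $y$ or $X_0$.
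- We identify an explicit quantity $Q$ that governs each instance. At least $Q/2$ measurements are needed for identifiability, and $\vartheta Q$ times a polylogarithmic factor suffice for IRM (Theorem 3.9).
- For every $X_0$ of rank at most $r$, identifiable or not, IRM predicts a new measurement to accuracy $\delta$ with probability $1-\varepsilon$. This takes $\vartheta r(m+n)\varepsilon^{-2}\,\mathrm{polylog}(mn/\varepsilon\delta)$ measurements (Theorem 3.5).

These are theoretical results. The powers of the logarithm are large and not optimized, and we report no experiments. Running time counts real arithmetic operations and singular value decompositions.

### 1.3 Related Work

Reweighted algorithms for (1) were developed by Fazel et al. (2003), Fornasier et al. (2011) and Mohan and Fazel (2012). Kümmerle et al. (2026) prove global linear convergence of nuclear norm IRLS under the null space property.

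Gaussian and sub-Gaussian rank-one measurements are treated by Cai and Zhang (2015), Zhong et al. (2015) and McRae (2026). Tripuraneni et al. (2021) treat multi-task regression with sub-Gaussian features, and Xu et al. (2013) treat incoherent side information. Distribution-free bounds for nuclear norm estimators exist (Ledent et al., 2021), but they are polynomial in $1/\delta$. To our knowledge, no efficient algorithm was known for arbitrary distributions in (2) with sample size nearly linear in $m+n$ and polylogarithmic in $1/\delta$, even for $r=1$.

For incoherent matrix completion, Hariri (2026) proves the optimal bound $O(\mu rn\log n)$, which is sharper than ours in that case. Wang et al. (2014) proposed learning row weights to reduce coherence. The closest work is that of Kelner et al. (2023). They complete 99% of the rows and columns of any low-rank matrix from uniformly sampled entries, and the whole matrix under a regularity assumption. From them we take the ideas of suppressing rows with large residuals and of tolerating an unknown exceptional set. Their method relies on rows being observed repeatedly and modified separately. Neither is possible for general $x$.

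Several tools are borrowed:

- Weights that flatten leverage scores go back to Forster (2002) and Cohen et al. (2015).
- Algorithm 2 is a variant of the spectral filters of robust statistics (Diakonikolas et al., 2016).
- Step 2 of Appendix B uses the outlier removal argument of Dunagan and Vempala (2004).
- Treating the tangent part of the gradient separately is standard in Riemannian methods (Wei et al., 2016).
- The median selection rule is due to Nemirovski and Yudin (1983).

Section 2 describes IRM. Section 3 contains its convergence analysis and performance guarantees, and Section 4 gives examples. Technical proofs are in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius or Hilbert–Schmidt norm, and $P_{\mathcal W}$ is the orthogonal projector onto $\mathcal W$. The map $\operatorname{soft}_\tau$ replaces each singular value $\sigma$ by $(\sigma-\tau)_+$, and $\operatorname{hard}_\tau$ deletes the singular values below $\tau$. The number $\eta>0$ is a small absolute constant, fixed in the proof of Theorem 3.4. The symbol $\lesssim$ hides absolute constants that do not depend on $\eta$.

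## 2. Iteratively Reweighted Measurements (IRM)

Let $\operatorname{rank}X_0\le r$. The algorithm has positive parameters $M_1,M_2,k$ and integer parameters $L,\bar a$, subject to

$$M_1\ge L^6m,\qquad M_2\ge L^6n,\qquad kr\le\min(M_1,M_2),\qquad L\le\bar a\le2L^2. \tag{3}$$

From these it computes

$$T=L^4,\quad \alpha=\frac{k}{\vartheta L^{24}},\quad \alpha_0=\frac{\alpha}{L^6},\quad \Lambda=L^5\alpha,\quad \lambda=L^5\alpha\sqrt\vartheta,\quad \zeta=4^{-\bar a-L}. \tag{4}$$

We always take $L=\lceil C_0\log N\rceil$, where $N$ is a problem size specified in each theorem and $C_0$ is large in terms of $\eta$. The numbers $M_1,M_2,k,T,\alpha,\alpha_0,\Lambda,\lambda,\kappa,\delta$ and their reciprocals will be at most $(NL)^{O(1)}$. Hence all of them lie between $2^{-L/20}$ and $2^{L/20}$.

### 2.1 Rows, columns and weights

We regard $x^TXy$ as a matrix whose rows and columns form measure spaces. The *real rows* are distributed as $x$ and have total mass $M_1$. We add *dummy rows*, which are uniform on the sphere of radius $\zeta$ in $\mathbb R^m$ and also have total mass $M_1$. Columns are defined in the same way from $y$ and $M_2$. Integrals refer to these measures, and $|I|$ is the mass of a set $I$. Definitions and statements made for rows also apply to columns, whose quantities carry a prime.

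A *batch* consists of $\lceil4M_1M_2L^4/\alpha_0\rceil$ fresh measurements. In each one we replace $x$ by a dummy row with probability $1/2$, and independently do the same for $y$. If either is replaced, we set the measured value to zero. This gives samples from the normalized product measure, with values within $\zeta$ of $x^TX_0y$. To *estimate* an integral means to multiply the average over a fresh batch by the total mass.

The state consists of a matrix $X$ and positive weight functions $s,s'$. Define

$$e(x,y)=s(x)s'(y)\,x^T(X-X_0)y,\qquad \bar e=\max(-1,\min(1,e)),$$

$$h(x)=\int\bar e^2\,dy,\qquad \mathcal E=\iint\bar e^2,\qquad H=\int s^2xx^T .$$

Two leverage scores measure the influence of a row:

$$\ell(x)=s^2x^TH^{-1}x,\qquad \ell_g(x)=s^2x^TX\big(X^THX+g^2H'^{-1}\big)^{-1}X^Tx .$$

Each update and each sweep below begins by computing estimates $\widehat H,\widehat H'$. It then works in the coordinates

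$$\hat x=s\widehat H^{-1/2}x,\qquad \hat y=s'\widehat H'^{-1/2}y,\qquad Z=\widehat H^{1/2}X\widehat H'^{1/2}.$$

The estimated scores are $\|\hat x\|^2$ and $\hat x^TZ(Z^TZ+g^2I)^{-1}Z^T\hat x$. The second is the squared norm of the row $\hat x^TZ$ under the IRLS-0 weight with $\gamma=g^2$.

### 2.2 The algorithm

> **Algorithm 1: IRM**
>
> Set $X=0$. Give weight $\zeta$ to real rows and columns, and weight $1$ to dummy ones. Repeat the following *cycle* $T$ times, then return $X$.
>
> 1. Update $X$ by (5).
> 2. Double all weights.
> 3. For $g=2^L\lambda,2^{L-1}\lambda,\dots,2\lambda$, perform a *sweep*. Flag a row if
>    - (i) its estimated score $\ell$ exceeds $1/8$, or
>    - (ii) its estimated score $\ell_g$ exceeds $1/(8\Lambda)$, or
>    - (iii) Algorithm 2 removes it, or
>    - (iv) its weight exceeds $2^{\bar a}$.
>
>    Flag columns in the same way. Then halve all flagged weights.

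For the update, let $P,P'$ project onto the orthogonal complements of the left and right singular vectors of $Z$ with singular value at least $\lambda$. Put $\mathcal T(A)=A-PAP'$. Compute $L$ independent estimates of

$$G=\iint\bar e\,\hat x\hat y^T .$$

Let $\widehat G$ be the one whose image under $\mathcal T$ has the least median Frobenius distance to the images of the others. Replace $Z$, and correspondingly $X$, by

$$Z^+=\operatorname{hard}_\lambda(Z-\Delta),\qquad \Delta=\mathcal T(\widehat G)+\operatorname{soft}_{\eta\lambda}(P\widehat GP'). \tag{5}$$

> **Algorithm 2: Residual filter**
>
> Put $\xi=1/(50L)$. Let $\widehat{\mathcal E}$ be twice an estimate of $\mathcal E$, plus $\alpha_0$. For $i=0,1,\dots,L$:
>
> 1. Compute an estimate $\widehat K_i$ of $K_i=\int h\,\hat x\hat x^T$, taken over the rows not yet removed.
> 2. Let $\Pi_i$ project onto the eigenvectors of $\widehat K_i$ with eigenvalue above $\theta_i=(\frac12+10i\xi)\alpha_0$. Let $j_i$ be its rank, and stop if $j_i=0$.
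> 3. Remove the rows with $\|\Pi_i\hat x\|^2\ge\xi j_i\alpha_0/\widehat{\mathcal E}$.

The weight of a new vector is computed by replaying the stored tests. The algorithm uses $O(L^6)$ batches, and therefore

$$O\big(\vartheta L^{40}M_1M_2/k\big) \tag{6}$$

measurements. Its running time is polynomial in this number and in $m,n$.

## 3. IRM: Theoretical results

### 3.1 Convergence of IRM

We call a run *accurate* if its estimates satisfy the following conditions.

- **(A1)** $(1-\eta)\widehat H\preceq H\preceq(1+\eta)\widehat H$.
- **(A2)** $\mathcal E\le\widehat{\mathcal E}\le4\mathcal E+3\alpha_0$, and $|v^T(\widehat K_i-K_i)v|\le\xi(v^TK_iv+\alpha_0)$ for all unit vectors $v$.
- **(A3)** $\|\widehat G-G\|\le\eta\lambda$ and $\|\mathcal T(\widehat G-G)\|_F^2\le\eta^2\mathcal E+2^{-L}\lambda^2$.

Under (A1), the eigenvalues of $\int\hat x\hat x^T$ lie in $[1-\eta,1+\eta]$, and estimated scores are within a factor $2$ of the true ones. The next two lemmas are proved in Appendix A.

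**Lemma 3.1** *A run is accurate with probability at least $1-1/(2N)$.*

From now on we consider an accurate run.

**Lemma 3.2** *The rows that Algorithm 2 keeps satisfy $\int h\,s^2xx^T\preceq\alpha_0H$. The removed rows have mass $\lesssim L^2\mathcal E/\alpha_0$.*

A row that keeps being flagged loses weight at least as fast as any other row. This observation extends the bounds certified for unflagged rows to all rows.

**Lemma 3.3** *At all times $\ell\le1$. At the start of every cycle,*

$$\ell_\lambda\le 2/\Lambda\qquad\text{and}\qquad\int h\,s^2xx^T\preceq\alpha H. \tag{7}$$

*Each assertion uses only the accuracy of earlier estimates.*

**Proof** Initially $H\succeq M_1\zeta^2I/m$ and $s\|x\|\le\zeta$, so $\ell\le1$. Updates and doublings do not change $\ell$. A sweep replaces $H$ by a matrix between $H/4$ and $H$. The score of a flagged row therefore does not increase. An unflagged row has score at most $1/4$ before the sweep, and at most $1$ after it.

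The same argument shows that a sweep turns a bound $\ell_g\le t/\Lambda$, with $t\ge1$, into $\ell_{g/2}\le t/\Lambda$. Here we use that $H'^{-1}$ can only increase.

Since $\|\widehat G\|_F\le8M_1M_2$, an update changes $H^{1/2}XH'^{1/2}$ by at most $2^{L/8}$ in norm. Differentiation shows that the map

$$Z\mapsto Z(Z^TZ+g^2I)^{-1}Z^T=I-g^2(ZZ^T+g^2I)^{-1}$$

is $(1/g)$-Lipschitz. For $g=2^{L-2}\lambda$, the score $\ell_g\le\ell_\lambda$ thus grows by at most $1/(\Lambda T)$ in the update. Doubling turns $\ell_g$ into $\ell_{4g}$, and the $L$ sweeps bring the parameter back to $\lambda$. Since $X=0$ initially, the first bound in (7) follows.

For the second bound, group the rows by the last sweep $\sigma$ in which they were unflagged. Use the subscript $\sigma$ for values at the start of that sweep. For such a row, every later update and doubling is followed by $L$ halvings. An update changes $e$ by at most $2^{L/8}$ pointwise. Hence $|e|\le|e_\sigma|+2^{-L/2}$, and so $h\le2h_\sigma+\alpha/2$. Rows that have always been flagged satisfy $h\le\alpha/2$ for the same reason, because initially $|e|\le\zeta^2$.

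All weights in group $\sigma$ have since been multiplied by a common factor $\phi$, and every other row weight by at least $\phi/2$. Thus $H\succeq\phi^2H_\sigma/4$. By Lemma 3.2, the integral of $2h_\sigma s^2xx^T$ over the group is at most $8\alpha_0H$. There are at most $L^5$ groups, and $8L^5\alpha_0\le\alpha/2$. ∎

The error $e$ may be enormous on a set that no sample meets, so we cannot measure progress by a norm. For a matrix or an integral kernel $A$, define the *soft rank*

$$\rho(A)=\sum_i\min\big(\sigma_i(A)^2/\lambda^2,1\big)=\min_F\big\{\operatorname{rank}F+\|A-F\|_F^2/\lambda^2\big\}.$$

Our measure of progress is

$$\beta=\mathcal E/\lambda^2+\rho(e)+(\operatorname{rank}X-r)_+ .$$

A doubling multiplies $\beta$ by at most $16$, and a sweep does not increase it.

Let $z_0(x,y)=s(x)s'(y)\,x^TX_0y$. We call $f\in[2^{-L},r]$ a *defect* of the state if, for all sets $I$ of rows and $J$ of columns, the restriction of $z_0$ to $I\times J$ has at least

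$$r-f-(|I^c|+|J^c|)/k$$

singular values of size at least $2\lambda/\eta$. The value $f=r$ is always a defect. A row is *penalized* once it has been flagged by (i), (ii) or (iii).

**Theorem 3.4** *There is an absolute constant $C$ such that the following hold.*

*(a) If $f$ is a defect at the start of a cycle, then the value $\beta^+$ after the update and the doubling satisfies $\beta^+\le\beta/2+Cf$.*

*(b) At all times $\beta\le2Cr$.*

*(c) The penalized rows have mass at most $(L^6m+kr)/100\le M_1/50$.*

**Proof** We use induction over the cycles. Appendix B shows that if (c) has held so far and $\beta+f\le r/\eta$, then

$$\beta^+\le C_1\big(\eta^2(\beta+f)+f\big), \tag{8}$$

with $C_1$ independent of $\eta$. Put $C=2C_1$. Fix $\eta$ small enough for Appendix B, and such that $C_1\eta^2\le1/2$ and $2C+1\le1/\eta$. This proves (a). Taking $f=r$ proves (b).

For (c), consider one sweep. Since $\int\ell=m$, test (i) flags mass $\lesssim m$. Since $\int\ell_g\lesssim r+\rho(e)$, test (ii) flags mass $\lesssim\Lambda r$. By Lemma 3.2, test (iii) flags mass

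$$\lesssim L^2\lambda^2\beta/\alpha_0=k\beta/L^6. \tag{9}$$

The total over $L^5$ sweeps is $\lesssim L^5m+kr/L$, which proves (c). ∎

Within each of the two classes, real and dummy, the unpenalized rows share one weight. It is the largest weight in that class.

We will also use the following property of a vector $x$ that is uniform on a sphere:

$$\mathbb E[xx^T1_S]\succeq0.4\,\mathbb E[xx^T]\quad\text{whenever }\Pr(S)\ge0.9. \tag{10}$$

It follows from $\mathbb E\langle x,v\rangle^4\le3(\mathbb E\langle x,v\rangle^2)^2$ and the Cauchy–Schwarz inequality.

### 3.2 Performance guarantee for prediction

**Theorem 3.5** *Let $x,y$ be independent, $\operatorname{rank}X_0\le r$, and $\varepsilon,\delta\in(0,1)$. Put $N=2mn/(\varepsilon\delta)$. From $O(\vartheta r(m+n)\varepsilon^{-2}\log^{46}N)$ measurements, IRM returns, with probability at least $1-1/N$, a matrix $X$ such that*

$$\Pr_{x,y}\big(|x^T(X-X_0)y|>\delta\big)\le\varepsilon .$$

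**Proof** Take $M_1=M_2=L^6(m+n)/\varepsilon$, $k=\varepsilon M_1/r$ and $\bar a=L$. The sample size follows from (6).

By Theorem 3.4(c), at most a fraction $\varepsilon/50$ of the real rows is penalized, and likewise for columns. All other real rows and columns end with weight $2^L$. By Theorem 3.4(b), the set $\{|e|>1\}$ has mass at most

$$\mathcal E\le2C\lambda^2r\le(kr)^2/2=\varepsilon^2M_1M_2/2 .$$

Outside these exceptional sets, $|x^T(X-X_0)y|\le4^{-L}\le\delta$. ∎

### 3.3 Performance guarantee for recovery

Recovering $X_0$ requires more, because a rare set of rows may be the only source of information about some direction. We must show that rows which fall behind eventually catch up.

**Definition 3.6** *Fix $\kappa\ge1$. The* spanning number *of a random vector $z$ is*

$$d(z)=\sup_{\mathcal W\neq0}\frac{\dim\mathcal W}{\Pr(\|P_{\mathcal W}z\|\ge1/\kappa)},$$

*where $\mathcal W$ ranges over linear subspaces. For $X_0$ with compact singular value decomposition $U\Sigma V^T$, put*

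$$Q=\max\big\{d(x)\,d(V^Ty),\ d(U^Tx)\,d(y)\big\}.$$

Note that $d(x)\ge m$ and $r\le d(U^Tx)\le d(x)$. In this subsection $\operatorname{rank}X_0=r$ and $\sigma_r(X_0)\ge1/\kappa$. Given numbers $\bar Q\ge Q$, $d_1\in[d(x),2d(x)]$ and $d_2\in[d(y),2d(y)]$, we run IRM with

$$N=2\bar Q\kappa/\delta,\quad M_1=L^6d_1,\quad M_2=L^6d_2,\quad k=\frac{M_1M_2}{4L^6\bar Q},\quad \bar a=L+L^2. \tag{11}$$

Then $k\le M_1/(2d(U^Tx))$ and $k\le M_2/(2d(V^Ty))$, so (3) holds.

The *level* of a row is $\log_2s$. Let $D_a$ be the set of real rows of level at most $a$.

**Lemma 3.7** *Let $z=x$ or $z=U^Tx$. If real rows of mass $w$ are deleted, the integral of $zz^T$ over the remaining real rows has at most $2d(z)w/M_1$ eigenvalues below $\kappa^{-2}$.*

**Proof** Suppose there are $j\ge1$ such eigenvalues, with eigenvectors spanning $\mathcal W$. By Markov's inequality, the remaining rows with $\|P_{\mathcal W}z\|\ge1/\kappa$ have mass at most $j$. All real rows with this property have mass at least $M_1j/d(z)$. Hence $w\ge M_1j/d(z)-j\ge M_1j/(2d(z))$. ∎

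**Lemma 3.8** *In any sweep and for any $a$, the rows of $D_a$ flagged by (i)–(iii) have mass $\lesssim L^{-6}(|D_{a+L}|+k\beta)$.*

**Proof** Let $z=x$ or $z=U^Tx$, and put $w=|D_{a+L}|$. Define

$$H_z=\int s^2zz^T,\qquad K=\int_{D_a}s^2zz^T .$$

Then $K\preceq H_z$ and $\operatorname{Tr}K\le4^aw$. By Lemma 3.7, $H_z$ has at most $2d(z)w/M_1$ eigenvalues below $4^{a+L}\kappa^{-2}$. Computing in its eigenbasis gives

$$\int_{D_a}s^2z^TH_z^{-1}z=\operatorname{Tr}(H_z^{-1}K)\le\frac{2d(z)w}{M_1}+4^{-L}\kappa^2w\le\frac{3d(z)w}{M_1}. \tag{12}$$

Taking $z=x$ settles test (i).

For test (ii), use coordinates whitened by the exact matrices $H,H'$, in which $X_0$ becomes $Z_0$. Let $\Pi$ project onto the range of $Z_0$, and put $F=Z(Z^TZ+g^2I)^{-1/2}$. Then

$$\ell_g(x)=\|F^T\hat x\|^2\le2\|\Pi\hat x\|^2+2\|F^T(I-\Pi)\hat x\|^2 .$$

The quantity $\|\Pi\hat x\|^2$ is the integrand of (12) for $z=U^Tx$. Since $(I-\Pi)Z=(I-\Pi)(Z-Z_0)$, the $i$th singular value of $(I-\Pi)F$ is at most $\min(1,\sigma_i(e)/\lambda)$. Thus $\int_{D_a}\ell_g\lesssim w/k+\beta$, and test (ii) flags mass $\lesssim\Lambda(w/k+\beta)$ in $D_a$. Finally $\Lambda\le k/L^6$, and (9) covers test (iii). ∎

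**Theorem 3.9** *Let $\delta\in(0,1)$. With the parameters (11), IRM uses $O(\vartheta\bar Q\log^{46}N)$ measurements. With probability at least $1-1/(2N)$, its output satisfies $\|X-X_0\|\le\delta$.*

**Proof** The sample size follows from (6).

*Levels are bounded below.* Unpenalized dummy rows have weight at least $1$. By Theorem 3.4(c) and (10), $H\succeq\zeta^2I$ at all times. A row flagged by (i)–(iii) has $\|\hat x\|^2\ge2^{-L}$, so real rows of weight at most $2^{-L}\zeta$ are not flagged. Hence the levels of real rows remain above $-O(L^2)$.

*A Lyapunov function.* Define

$$\omega(a)=\min\big(1,2^{-(a-L)/L}\big),\qquad \psi(a)=\int_a^\infty\omega .$$

Let $\mathcal N$ and $\Psi$ be the integrals of $\omega(\text{level})$ and $\psi(\text{level})$ over all real rows and real columns. The lower bound on the levels gives $\mathcal N\le\Psi\lesssim L^2\mathcal N$.

We claim that $f=\min(r,\mathcal N/k+2^{-L})$ is a defect. The restriction of $z_0$ to $I\times J$ has the singular values of

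$$\Big(\int_Is^2U^Txx^TU\Big)^{1/2}\,\Sigma\,\Big(\int_Js'^2V^Tyy^TV\Big)^{1/2}.$$

By Lemma 3.7, the first factor has at most $(|I^c|+|D_L|)/k$ singular values below $2^L/\kappa$. The last factor behaves in the same way. Since $|D_L|+|D'_L|\le\mathcal N$ and $4^L/\kappa^3\ge2\lambda/\eta$, the claim follows. Theorem 3.4(a) now gives

$$\beta^+\le\beta/2+C\big(\mathcal N/k+2^{-L}\big). \tag{13}$$

*One cycle.* Let $\mathcal N$ denote the value at the start of the cycle. Levels fall by at most $L$ during the cycle, so the current value never exceeds $2\mathcal N$.

The doubling lowers $\Psi$ by at least $\mathcal N/2$. A sweep raises $\Psi$ by at most twice the integral of $\omega$ over the flagged real rows and columns. The function $\omega$ is an average of indicators of half-lines $(-\infty,a]$, and $\omega(a-L)\le2\omega(a)$. Averaging Lemma 3.8 over $a$ shows that tests (i)–(iii) contribute $\lesssim L^{-6}(\mathcal N+k\beta^+)$. Test (iv) contributes $\lesssim(M_1+M_2)2^{-L}$. Over the whole cycle, the change in $\Psi$ is therefore at most

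$$-\mathcal N/4+O(kL^{-5}\beta^+)+2^{-3L/4}.$$

Combining this with (13), the function $\Phi=\Psi+kL^{-4}\beta$ satisfies

$$\Phi_{t+1}\le(1-c_0L^{-2})\Phi_t+2^{-L/2}$$

for an absolute constant $c_0>0$. Initially $\Phi\le2^L$, so after $T=L^4$ cycles $\Phi\le2^{-L/3}$.

*Conclusion.* At the end $\beta<1$, so the kernel $e$ has operator norm below $\lambda$. Also $|D_L|,|D'_L|<1$, so Lemma 3.7 gives $H,H'\succeq4^L\kappa^{-2}I$. Hence $\|X-X_0\|\le\lambda\kappa^24^{-L}\le\delta$. ∎

The quantity $Q$ is also a lower bound for (1). This gives our main result.

**Theorem 3.10** *Let $x,y$ be independent with arbitrary distributions, and let $X_0$ be $(q,\kappa)$-identifiable. Then $Q\le2q$. Moreover, given only $r,\vartheta,q,\kappa$ and $\delta\in(0,1)$, one can compute in polynomial time, from*

$$O\big(\vartheta\,q\log^{46}(2q\kappa/\delta)\big)$$

*measurements, a matrix $X$ of rank at most $r$ such that $\|X-X_0\|_F\le\delta$ with probability at least $1-\delta/(q\kappa)$.*

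**Proof** Fix nonzero subspaces $\mathcal W\subset\mathbb R^m$ and $\mathcal W'\subset\mathbb R^r$, of dimensions $j$ and $j'$. Call a measurement *informative* if

$$\|P_{\mathcal W}x\|\ge1/\kappa\quad\text{and}\quad\|P_{\mathcal W'}V^Ty\|\ge1/\kappa .$$

Let $p$ and $p'$ be the probabilities of these two events.

If fewer than $jj'$ measurements are informative, some $B\in\mathcal W\otimes\mathcal W'$ with $\|B\|_F=1$ satisfies $x_i^TBV^Ty_i=0$ for all of them. For every other measurement, $|x_i^TBV^Ty_i|<1/\kappa$. Then $X=X_0+BV^T$ violates the inequality in Definition 1.1. Markov's inequality therefore gives $1/2\le qpp'/(jj')$. Taking suprema yields $d(x)d(V^Ty)\le2q$. The other product is bounded by symmetry.

Now run IRM with $\bar Q=2q$ and accuracy $\delta'=\delta/(2\kappa)$, once for every pair $d_1,d_2\le4q$ of powers of two for which (3) holds. The runs may share their measurements. Theorem 3.9 applies to one of them.

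Replace each output by its best approximation of rank at most $r$, and discard those of norm greater than $2$. The candidate from the correct run is within $2\delta'$ of $X_0$ in spectral norm. Return the candidate with the smallest maximum residual on $Lq$ fresh measurements. That residual is at most $2\delta'$.

With probability at least $1-2^{-L}$, one of the $L$ groups of $q$ measurements satisfies the inequality in Definition 1.1. The error is then at most $2\kappa\delta'=\delta$. ∎

## 4. Examples

**Weak small-ball conditions.** Suppose that $\Pr(|\langle x,v\rangle|\ge1/\kappa)\ge p$ for every unit vector $v$, and likewise for $y$. Then $Q\le r\max(m,n)/p^2$ for every $X_0$ of rank $r$. The small-ball radius enters the sample size only through $\log\kappa$.

**Multi-task regression.** Let $y$ be uniform on the coordinate vectors, and take $\kappa^2\ge2n$. Suppose the rows of $V$ have squared norm at most $\mu r/n$. Summing squared projections over the coordinates gives $d(y)\le2n$ and $d(V^Ty)\le2\mu r$. Since $\vartheta=1$,

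$$\big(\mu r\,d(x)+n\,d(U^Tx)\big)\cdot\mathrm{polylog}$$

samples suffice for any distribution of $x$.

**Separation from nuclear norm minimization.** Let $m=n$, and let $x,y$ be uniform coordinate vectors. Take $X_0=uu^T/\|u\|^2$ with $u=(3\sqrt n,1,\dots,1)$. For $\kappa^2=10n$ we have $Q\le2n$, so IRM needs $n\,\mathrm{polylog}(n/\delta)$ measurements. Setting the $(1,1)$ entry of $uu^T$ to zero lowers its nuclear norm from $10n-1$ to less than $7n$. Nuclear norm minimization thus fails unless that entry is observed, and it needs $\Omega(n^2)$ measurements.

## 5. Conclusions and future directions

For rank-one measurements with independent sides, reweighting removes the distributional and incoherence assumptions from efficient low-rank recovery. Every well-conditioned instance of (1) can be solved in polynomial time at the cost of a factor $\vartheta\cdot\mathrm{polylog}$ in the number of measurements.

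### 5.1 Future directions

**The factor $r$.** It enters only in Step 3 of Appendix B, where we bound the residual on an exceptional rectangle by its area. We do not know whether it can be removed when both distributions are arbitrary.

**Reuse of measurements.** IRM draws fresh batches as the resolution increases, so its sample size depends on $\log(\kappa/\delta)$. It is open whether one fixed sample can serve all resolutions for arbitrary distributions.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

We use the matrix Bernstein inequality (Tropp, 2012). Let $S_i$ be independent, centered $n_1\times n_2$ matrices with $\|S_i\|\le R$. If $\|\sum\mathbb ES_iS_i^T\|$ and $\|\sum\mathbb ES_i^TS_i\|$ are at most $v$, then

$$\Pr\Big(\Big\|\sum S_i\Big\|\ge t\Big)\le(n_1+n_2)\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$

**Proof of Lemma 3.1** Condition on the past, and assume all earlier estimates are accurate. Lemma 3.3 then applies, and $\|\hat x\|^2,\|\hat y\|^2\le2$. In a double integral, each sample has coefficient at most $\alpha_0/L^4$.

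The errors of size $\zeta$ in the measured values change $\bar e$ by at most $4^{1-L}$. They change each estimate by at most $2^{-3L/2}$ in Frobenius norm, which is far below every tolerance.

For (A1), conjugate by $H^{-1/2}$. Since $\ell\le1$ and $\alpha_0\le M_2$, we have $R,v\lesssim L^{-4}$.

For (A2), conjugate by $(K_i+\alpha_0I)^{-1/2}$. Again $R,v\lesssim L^{-4}$, so a deviation of $\xi/2$ has probability $e^{-\Omega(L^2)}$. The scalar case gives the bounds on $\widehat{\mathcal E}$.

For (A3), the bounds (7) give $R\lesssim\alpha/L^4$ and $v\lesssim\alpha^2/L^4$. Since $\eta\lambda\ge\alpha$, all $L$ estimates of $G$ satisfy the spectral bound, except with probability $e^{-\Omega(L^2)}$.

The bounds (7) also give $\|\mathcal T(\hat x\hat y^T)\|_F^2\lesssim1/\Lambda$. The image under $\mathcal T$ of each estimate therefore has variance $\lesssim\alpha_0\mathcal E/(L^4\Lambda)$. By Chebyshev's inequality, it is within one third of the required distance with probability at least $0.9$. Except with probability $e^{-\Omega(L)}$, this holds for two thirds of the estimates. The selected estimate is then within the required distance by the triangle inequality.

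A union bound over the $O(L^6)$ estimates completes the proof. ∎

**Proof of Lemma 3.2** The removal rule gives $\operatorname{Tr}(\Pi_iK_{i+1})\le\xi j_i\alpha_0$. So the quadratic form $K_{i+1}$ is at most $2\xi\alpha_0$ on a subspace of the range of $\Pi_i$ of codimension at most $j_i/2$. On the kernel of $\Pi_i$, the inequality $K_{i+1}\preceq K_i$ and (A2) bound it by $\theta_i+3\xi\alpha_0$.

The norm of a positive semidefinite form on an orthogonal sum is at most the sum of its norms on the summands. Hence $K_{i+1}$ is at most $\theta_i+5\xi\alpha_0$, and $\widehat K_{i+1}$ is at most $\theta_{i+1}$, on a subspace of codimension at most $j_i/2$. Thus $j_{i+1}\le j_i/2$, and the filter stops at some $i\le L$. At that point $K_i\preceq0.8\alpha_0I$, and (A1) gives the first claim.

By Markov's inequality, each iteration removes mass at most $2\widehat{\mathcal E}/(\xi\alpha_0)$. If anything is removed, then $\mathcal E\gtrsim\|K_0\|\gtrsim\alpha_0$, so $\widehat{\mathcal E}\lesssim\mathcal E$. The second claim follows. ∎

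## Appendix B. Proof of inequality (8)

We work in the coordinates of the update, in which $X_0$ becomes $Z_0$. Put $E=Z-Z_0$ and $b=\beta+f\le r/\eta$. For a matrix $A$, let $[A]$ be the kernel $\hat x^TA\hat y$. Its singular values agree with those of $A$ up to factors $1\pm\eta$, and $e=[E]$.

Call a matrix or kernel *small* if its squared Frobenius norm is $\lesssim\eta^2\lambda^2b$. Call it *negligible* if its soft rank is $\lesssim\tau$, where $\tau=\eta^2b+f$. Small objects are negligible. Both classes are closed under a bounded number of sums and of products with operators of bounded norm.

Let $Z_<=PZ=ZP'$ be the part of $Z$ with singular values below $\lambda$. From (7),

$$\|(I-P)\hat x\|^2\lesssim\frac1\Lambda,\qquad\|Z_<^T\hat x\|^2\lesssim\frac{\lambda^2}\Lambda,\qquad\iint\bar e^2\,\hat x\hat x^T\preceq2\alpha I, \tag{14}$$

and the same holds for columns. Put $\mathcal B=\{|e|>1\}$, so that $1_{\mathcal B}\le\bar e^2$.

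**Step 1: The error is tangent, up to low rank.** Write $E=E_1+R$, where $\operatorname{rank}E_1\lesssim b$, $\|R\|\le\lambda$ and $\|R\|_F^2\lesssim\lambda^2b$. Let $Z_1$ be the part of $Z_0$ with singular values at least $\lambda/\eta$. Since $f$ is a defect, $\operatorname{rank}Z_1\ge r-f$.

It follows that $Z$ has at least $r-f-\operatorname{rank}E_1$ singular values of size at least $\lambda$. As $\operatorname{rank}Z\le r+b$, we get $\operatorname{rank}Z_<\lesssim b$. Modulo matrices of rank $\lesssim b$, we therefore have $PZ_1=-PR$ and $Z_1P'=-RP'$, and hence

$$-PRP'=PZ_1P'=(PZ_1)Z_1^\dagger(Z_1P')=PRZ_1^\dagger RP'.$$

The last matrix has Frobenius norm at most $\eta\|R\|_F$. Consequently

$$E=\mathcal T(R)+F+(\text{small}),\qquad\operatorname{rank}F\lesssim b. \tag{15}$$

We have $\mathcal T(R)=(I-P)R+PR(I-P')$. By (14), $[(I-P)R]^2\lesssim\|R\hat y\|^2/\Lambda$ pointwise. Its integral over $\mathcal B$ is thus $\lesssim(\alpha/\Lambda)\|R\|_F^2$. The second term is symmetric, so $1_{\mathcal B}[\mathcal T(R)]$ is small.

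**Step 2: Large errors are confined to a rectangle.** For a set $J$ of columns, put $C_J=\int_JF\hat y\hat y^TF^T$. Start with all columns, and repeatedly delete those that violate

$$(F\hat y)^T(C_J+\lambda^2I)^{-1}F\hat y\le\eta^2/\alpha. \tag{16}$$

Let $J$ be the intersection of the resulting decreasing sets. By continuity, (16) holds on $J$.

By concavity, deleting mass $w$ lowers $\log\det(I+C_J/\lambda^2)$ by at least $w\eta^2/\alpha$. This function is nonnegative. Its initial value is $\lesssim Tb$, because a cycle adds at most $2^{L/8}$ to $\|e\|$ and then multiplies it by at most $4$. Construct a set $I$ of rows in the same way. Then

$$c:=\max(|I^c|,|J^c|)\lesssim L^4\alpha b/\eta^2. \tag{17}$$

Let $\Pi_F$ project onto the range of $F$. On the columns in $J$, inequality (16) gives

$$[F]^2\le(\eta^2/\alpha)\,\hat x^T(C_J+\lambda^2\Pi_F)\hat x .$$

Let $S$ be the squared norm of $[F]$ on all rows and these columns, so that $\operatorname{Tr}C_J\le2S$. By (14), the set $\mathcal B$ contributes $\lesssim\eta^2(S+\lambda^2b)$ to $S$. Outside $\mathcal B$ we have $e=\bar e$, so by (15) the contribution there is $\lesssim\lambda^2b$. For small $\eta$ it follows that $S\lesssim\lambda^2b$, and that the part on $\mathcal B$ is small.

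The same argument applies to the rows in $I$ and all columns. Put $\mathcal C=I^c\times J^c$. We have shown that

$$\|e1_{\mathcal C^c}\|_F^2\lesssim\lambda^2b,\qquad (e-\bar e)1_{\mathcal C^c}\ \text{ is small}. \tag{18}$$

**Step 3: The gradient captures the error outside the rectangle.** The function $u(y)=\int_Ie^2\,dx$ is a positive semidefinite quadratic form in $\hat y$. By (18), its trace is $\lesssim\lambda^2b$. Put $\bar u(y)=\int_I\bar e^2\,dx\le u(y)$. By (14),

$$\int\bar u^2\le\int\bar u\,u\lesssim\alpha\lambda^2b,\qquad\text{so}\qquad\int_{J^c}\bar u\lesssim\sqrt{c\,\alpha\lambda^2b}\lesssim\eta^2\lambda^2b .$$

Together with (18), this shows that $e$ is small on $I\times J^c$. By symmetry it is small on $I^c\times J$.

We next show that $\bar e1_{\mathcal C}$ is small. There are three cases.

- *General distributions, $\vartheta=r$.* The squared norm is at most $c^2\lesssim L^8\alpha^2rb/\eta^5\lesssim\eta^2\lambda^2b$.

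- *The second condition of Definition 1.2.* By (17), $c\le M_2/20$. So in each class, real and dummy, the unpenalized columns in $J$ form a fraction at least $0.9$. They carry the largest weight of their class. By regularity and (10), $\int_Js'^2yy^T\succeq H'/10$. Since $e/s'$ is linear in $y$, the norm of $e$ on $\mathcal C$ is at most a constant times its norm on $I^c\times J$, which is small.

- *Uniform coordinate vectors.* As in the previous case, there is a $\sigma>0$ such that the dummy columns contribute at most $\sigma I$ to $H'$, and those in $J$ contribute at least $0.4\sigma I$. Call a real column *light* if $M_2s'^2/n\le\sigma$. The dummy and light columns together contribute at most $2\sigma I$, so the previous argument handles them. For any other column, testing (7) on its coordinate vector gives $h'\le2\alpha$. These columns contribute at most $2\alpha c\lesssim\eta^2\lambda^2b$.

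Thus $\bar e=e_0+(\text{small})$, where $e_0=e1_{I\times J}$.

Let $\mathcal P$ be the integral operator on rows with kernel $\hat x_1^T\hat x_2$, and define $\mathcal P'$ similarly. Then $[G]=\mathcal P\bar e\mathcal P'$. The operator $\mathcal P$ has norm at most $1+\eta$, and it moves a linear function of $\hat x$ by at most $\eta$ times its norm. The kernel $e_0$ differs by a small term from the restriction of $e$ to the columns in $J$, which is linear in $\hat x$. So $\mathcal Pe_0-e_0$ is small, and likewise $e_0\mathcal P'-e_0$. Therefore

$$[G]=e_0+(\text{small}),\qquad[E-G]=e1_{\mathcal C}+(\text{small}). \tag{19}$$

**Step 4: The error on the rectangle is negligible.** Let $\mathcal U$ be the space of functions $\hat x^T(I-P)v$. By (14), the compression to $\mathcal U$ of multiplication by $1_{I^c}$ has trace $\lesssim c/\Lambda\lesssim\eta^4b$. Hence $\|1_{I^c}u\|\le\eta\|1_Iu\|$ on a subspace $\mathcal U_0\subset\mathcal U$ of codimension $\lesssim\eta^2b$. So there is an operator

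$$\mathcal D=1_{I^c}-\mathcal R1_I,\qquad\|\mathcal R\|\le\eta,$$

that vanishes on $\mathcal U_0$.

Put $z=[Z-G]$. The kernel $\mathcal D[Z-Z_<]$ has rank $\lesssim\eta^2b$. The kernel $\mathcal D[Z_<]$ is small, by (14) and the bound $\|Z_<\|_F^2\lesssim\lambda^2b$. The kernel $\mathcal D[G]$ is small by (18) and (19). Thus $\mathcal Dz$ is negligible. In the same way, $z\mathcal D'$ is negligible for an operator $\mathcal D'=1_{J^c}-1_J\mathcal R'$ with $\|\mathcal R'\|\le\eta$.

By (19), $z-z_0$ is small outside $\mathcal C$. Hence $1_Iz_0\mathcal D'$ and $\mathcal Dz_01_J$ are negligible. In particular, $1_Iz_0\mathcal D'$ is the sum of an operator of rank $\lesssim\tau$ and one of norm at most $\lambda$.

Since $f$ is a defect and $c/k\lesssim\eta^2b$, the operator $1_Iz_0$ has at least $r-O(\tau)$ singular values of size at least $\lambda/\eta$. In the span of the corresponding left singular vectors, keep the vectors $u$ that annihilate the low-rank summand. Their images $v=u^T1_Iz_0$ form a subspace of codimension $\lesssim\tau$ in the row space of $z_0$. They satisfy

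$$\|v\mathcal D'\|\le\lambda\|u\|\le\eta\|v\| .$$

It follows that $\|v1_{J^c}\|\le2\eta\|v\|$, and so $\|v\|\le2\|v1_J\|$.

There is therefore an operator $\mathcal S$ of norm at most $2$ with $v1_J\mathcal S=v$ on this subspace. Then $z_0-z_01_J\mathcal S$ has rank $\lesssim\tau$. Since $\mathcal Dz_01_J$ is negligible, so is $\mathcal Dz_0$. Finally,

$$e1_{\mathcal C}=\mathcal D(e1_{\mathcal C})=\mathcal Dz-\mathcal Dz_0+(\text{small})$$

is negligible. By (19), $E-G$ is negligible as well.

**Step 5: Sampling error and thresholding.** By (15) and Step 4, $PGP'=F_1+F_2$ with $\operatorname{rank}F_1\lesssim b$ and $\|F_2\|_F^2\lesssim\lambda^2\tau$. By (A3), the matrix

$$\operatorname{soft}_{\eta\lambda}\big(F_1+P(\widehat G-G)P'\big)$$

has rank at most $\operatorname{rank}F_1$, and is within $2\eta\lambda$ of $F_1$ in spectral norm. Its difference from $F_1$ is thus small. Soft thresholding is nonexpansive in the Frobenius norm. Together with the second part of (A3), this gives $\|\Delta-G\|_F^2\lesssim\lambda^2\tau$.

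Hence $Y=Z-\Delta$ differs from $Z_0$ by a negligible matrix. So $Y$ has at least $r-O(\tau)$ singular values of size at least $\lambda$. Also, for some integer $j\lesssim\tau$,

$$\sum_{i>r+j}\sigma_i(Y)^2\lesssim\lambda^2\tau .$$

It follows that $\operatorname{rank}Z^+\le r+O(\tau)$ and $\|Z^+-Y\|_F^2\lesssim\lambda^2\tau$.

By (19), the new error $[Z^+-Z_0]$ equals $e1_{\mathcal C}$ plus a kernel of squared norm $\lesssim\lambda^2\tau$. Its soft rank is $\lesssim\tau$ by Step 4. The new value of $\mathcal E$ is $\lesssim\lambda^2\tau$, because $\bar e1_{\mathcal C}$ is small. All three terms of $\beta$ are thus $\lesssim\tau$ after the update. The doubling costs a factor of at most $16$, which proves (8). ∎
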